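# Strong Admissibility, the Price of the Min-Max Numbering on Sparse Random Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caminada and Harikrishnan construct small strongly admissible labellings by answering each counterargument with an attacker of least min-max number. In the current paper, we determine what this rule costs on random argumentation frameworks with $n$ arguments, where each attack is present independently with probability $c/n$. We let $n\to\infty$ first, and assume that ties are broken by the names of the arguments. For $c\neq e$, the average size of the algorithm's output and the average size of a minimal labelling, both taken over the grounded extension, converge in probability to constants $\mathrm{Alg}(c)$ and $\mathrm{Opt}(c)$. Both constants diverge as $c\to e$, and
$$\mathrm{Alg}(c)=\mathrm{Opt}(c)^{\,2\sqrt3/\pi+o(1)},\qquad 2\sqrt3/\pi=1.1026\ldots$$
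At $c=e$, the same exponent applies to individual arguments: given that the minimal size $s$ is large, the output has size $s^{2\sqrt3/\pi+o(1)}$ with probability tending to 1.

## 1 Introduction

A strongly admissible labelling explains why an argument belongs to the grounded extension [4, 5]. Since someone has to read the explanation, it should label few arguments. Unfortunately, minimising its size is intractable [6], and for strongly admissible sets even constant-factor approximation is NP-hard [8].

Caminada and Harikrishnan [7] therefore proposed a polynomial procedure, their Algorithm 3. It computes min-max numbers bottom-up and then works back from the main argument, answering each counterargument with a minimally numbered attacker. On their benchmarks, the output was minimal in 91% of the cases and 3% too large on average. They give no guarantee relative to the minimum.

The min-max number measures how *deep* an explanation has to be, whereas the aim is to make it *small*. This raises the question of how much is lost by optimising the one in place of the other, when the framework is not designed to mislead the algorithm. We answer this question for sparse random frameworks, in which an argument has $c$ attackers on average. Explanations become large on average only when $c$ is near $e$. There, the loss is a power, with exponent $2\sqrt3/\pi$. We prove this, for $n\to\infty$ and with ties broken by name, in two forms:

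1. for the average sizes, as $c$ approaches $e$ from either side (Theorem 12), and
2. for individual arguments with a large minimal labelling, at $c=e$ (Theorem 13).

The closest earlier work is in probability theory. Grounded labellings correspond to solved two-player games (see for instance [12]), with min-max numbers playing the role of game lengths. Holroyd and Martin [9] study such games on Galton–Watson trees. They show that draws appear for Poisson means above $e$, a threshold going back to Karp and Sipser [10], and that the expected length of the game diverges there. The basic recursion of Section 3.1 is theirs. Their results concern outcomes and lengths of play. Ours, in that language, compare the size of the fastest winning strategy with that of the smallest one.

For the minimal size, we adapt the method of sub- and supersolutions that Auffinger and Cable [3] used for Pemantle's min-plus tree, where $\pi^2$ arises for a similar reason. Running two recursions on one tree, as in Lemma 9, is inspired by the bivariate method of Aldous and Bandyopadhyay [1].

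Section 2 gives the definitions. Section 3 analyses both sizes on the tree that describes a large random framework locally. Section 4 transfers the results to finite frameworks and proves the main theorems. Section 5 discusses them, and Section 6 considers a different numbering.

## 2 Preliminaries

An *argumentation framework* is a set $Ar$ of arguments with a binary attack relation. We write $x^-$ for the set of attackers of $x$.

**Definition 1.** A labelling of $Ar$ with $\mathtt{in}$, $\mathtt{out}$ and $\mathtt{undec}$ is *admissible* iff each $\mathtt{in}$ argument has only $\mathtt{out}$ attackers and each $\mathtt{out}$ argument has an $\mathtt{in}$ attacker. Its *min-max numbering*, with values in $\mathbb N\cup\{\infty\}$, gives

- each $\mathtt{in}$ argument one more than the largest number of its attackers (where $\max\emptyset=0$), and
- each $\mathtt{out}$ argument one more than the least number of its $\mathtt{in}$ attackers.

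The labelling is *strongly admissible* iff all numbers are finite. Its *size* is the number of $\mathtt{in}$ and $\mathtt{out}$ arguments.

The grounded labelling is the greatest strongly admissible labelling [5]. From now on, $\mathtt{in}$, $\mathtt{out}$ and the number $\mathcal{MM}(x)$ refer to it. Let $N_j$ be the set of arguments numbered $j$, and let $R_j=Ar\setminus(N_1\cup\dots\cup N_j)$. For $j\geq0$,
$$N_{j+1}=\begin{cases}\{x\in R_j: x^-\cap R_j=\emptyset\}& j\text{ even},\\ \{x\in R_j: x^-\cap N_j\neq\emptyset\}& j\text{ odd}.\end{cases}\tag{1}$$
Odd numbers belong to $\mathtt{in}$ arguments and even numbers to $\mathtt{out}$ arguments. The *level* of $x$ is $D(x)=\lceil \mathcal{MM}(x)/2\rceil$.

Algorithm 3 of [7] first numbers the arguments in this order until it reaches the main argument $A$. It then includes $A$, and all attackers of each included $\mathtt{in}$ argument. For each included $\mathtt{out}$ argument $y$, it includes a minimally numbered $\mathtt{in}$ attacker, unless one is included already. The choice among such attackers is left open in [7]. We take the one with the smallest name and call it the *reply* to $y$.

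**Definition 2.** For $A$ in the grounded extension, $\mathrm{alg}(A)$ is the size of the output of Algorithm 3, and $\mathrm{opt}(A)$ is the least size of a strongly admissible labelling that labels $A$ $\mathtt{in}$.

As an example, let $A$ be attacked by $B$, and $B$ by $C$ and $C'$. Let $C$ have three attackers, each attacked by its own unattacked argument, and let $C'$ be the last of a chain of five arguments. Then $\mathcal{MM}(C)=3$ and $\mathcal{MM}(C')=5$, so the reply to $B$ is $C$. Hence $\mathrm{alg}(A)=9$, whereas $\mathrm{opt}(A)=7$.

It is convenient to count lines of defence. For an $\mathtt{in}$ argument $x$, put $\ell(x)=1$ if $x$ is unattacked, and $\ell(x)=\sum_{y\in x^-}\ell(\text{reply to }y)$ otherwise. Each line has at most $\mathcal{MM}(x)$ arguments, so
$$\mathrm{alg}(x)\le \mathcal{MM}(x)\,\ell(x),\qquad\text{and on a tree also}\qquad \ell(x)\le \mathrm{alg}(x).\tag{2}$$

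**Definition 3.** Let $c>0$. The framework $AF(n,c)$ has arguments $1,\dots,n$, and each ordered pair of distinct arguments is an attack independently with probability $c/n$. The framework $T_c$ is the random rooted tree in which each argument independently has a Poisson$(c)$ number of attackers.

On $T_c$ we define labels and numbers by (1), and break ties uniformly at random. Throughout, we write
$$\varepsilon=|\ln c-1|,\qquad \kappa=\pi^2/12 .$$
In estimates, $C$ denotes a positive constant that may change from line to line.

## 3 The Limit Tree

In this section, $D$, $\ell$, $\mathrm{alg}$ and $\mathrm{opt}$ refer to the root of $T_c$. We write $\mathbb P^{\mathtt{in}}$ and $\mathbb E^{\mathtt{in}}$ for probability and expectation given that the root is $\mathtt{in}$, and define
$$\mathrm{Alg}(c)=\mathbb E^{\mathtt{in}}[\mathrm{alg}],\qquad \mathrm{Opt}(c)=\mathbb E^{\mathtt{in}}[\mathrm{opt}].$$

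### 3.1 The min-max numbers

Put $a=c\,\mathbb P(\mathtt{in})$ and $b=c\,(1-\mathbb P(\mathtt{out}))$. We start with the phase transition of [9], in the form that we need.

**Lemma 1.** *It holds that $a=ce^{-b}\le1$ and $b=ce^{-a}$. Moreover, $a=b$ if $c\le e$, and $a<b$ if $c>e$. At $c=e$ we have $a=b=1$, whereas $ab$ is bounded above by a constant less than 1 when $\varepsilon$ is bounded away from 0. Finally,*

- *as $c\uparrow e$, $1-ab\sim\varepsilon$ and $b-1=O(\varepsilon)$;*
- *as $c\downarrow e$, $1-ab\sim2\varepsilon$ and $b-1\sim\sqrt{6\varepsilon}$.*

*Proof.* Let $p_k$ and $q_k$ be the probabilities of being $\mathtt{in}$, respectively $\mathtt{out}$, with level at most $k$. With $h(x)=ce^{-x}$, we have $p_0=0$, $c(1-q_k)=h(cp_k)$ and $cp_{k+1}=h(c(1-q_k))$. So $a$ is the least fixed point of $h\circ h$, and $b=h(a)\ge a$. Leastness gives $ab=(h\circ h)'(a)\le1$, and hence $a\le1$. We distinguish two cases.

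1. If $a=b$, then $\ln c=a+\ln a\le1$.
2. If $a<b$, put $2t=b-a=\ln(b/a)$. Then $a=te^{-t}/\sinh t$, $b=te^{t}/\sinh t$, and
$$\ln c=t\coth t+\ln(t/\sinh t)=1+t^2/6+O(t^4).$$
This function of $t$ has derivative $1/t-t/\sinh^2t>0$, so $c>e$.

The remaining claims follow from these formulas. ∎

Poisson thinning gives two facts that we will use repeatedly.

- **(P1)** Given that the root is $\mathtt{in}$, the subtrees of its attackers form a Poisson process. Its intensity is $c$ times the law of $T_c$, restricted to trees with an $\mathtt{out}$ root.
- **(P2)** If a property $E$ satisfies $c\,\mathbb P(\mathtt{in},E)=u$, then $c\,\mathbb P(\mathtt{out}\text{, and all }\mathtt{in}\text{ attackers have }E)=b(e^u-1)$.

Put $u_k=c\,\mathbb P(\mathtt{in},D>k)$ and $v_k=c\,\mathbb P(\mathtt{out},D>k)$. Then $u_0=a$, $v_k=b(e^{u_k}-1)$ and $u_{k+1}=a(1-e^{-v_k})$. That is,
$$u_{k+1}=u_k-\psi(u_k),\qquad\text{where}\quad\psi(u)=u-a\bigl(1-e^{-b(e^u-1)}\bigr).$$
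We will approximate $\psi$ by the cubic
$$\psi_0(u)=\begin{cases}\varepsilon u+u^3/6& c\le e,\\ u(u+\sqrt{6\varepsilon})(u+2\sqrt{6\varepsilon})/6& c>e.\end{cases}$$

**Lemma 2.** *The function $\psi$ is non-decreasing on $[0,a]$, and $\psi(u)/\psi_0(u)\to1$ as $(\varepsilon,u)\to(0,0)$ with $u>0$.*

*Proof.* We have $1-\psi'(u)=ab\,e^{u-b(e^u-1)}$. This is at most $ab$ if $b\ge1$, and at most $ae^{b-1}$ if $b<1$, so it never exceeds 1. The second claim follows from Lemma 1 and the expansion
$$\psi(u)=(1-ab)u+\tfrac12ab(b-1)u^2+\tfrac16ab(3b-1-b^2)u^3+O(u^4).\qquad∎$$

Both sizes will be expressed through the function
$$H(u)=\int_u^\infty\frac{dz}{\sqrt{\psi_0(z)}}.$$
We have $H(u)\le\sqrt{24/u}$, with equality at $c=e$. For $c\ne e$, rescaling $z$ by $\sqrt{6\varepsilon}$ leaves a beta integral, and
$$H(0)=\begin{cases}\varpi\,(24/\varepsilon)^{1/4}& c<e,\\ \varpi\,(6/\varepsilon)^{1/4}& c>e,\end{cases}\qquad \varpi=\frac{\Gamma(1/4)^2}{2\sqrt{2\pi}}.\tag{3}$$

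For $k\ge1$, put $\lambda_k=\sqrt{v_{k-1}-v_k}$ and $\Lambda_k=\lambda_1+\dots+\lambda_k$. By (P1), an $\mathtt{in}$ root has a Poisson$(\lambda_k^2)$ number of attackers of level $k$.

**Lemma 3.**

1. *For all $c$, we have $\sum_k\lambda_k^2<2$, $\ \lambda_{k+1}\le\sqrt{ab}\,\lambda_k$, and $e^{-2}\lambda_k^2\le\mathbb P^{\mathtt{in}}(D=k+1)\le\lambda_k^2$.*
2. *For each $\eta>0$ there is a $C$ such that $|\Lambda_k-H(u_k)|\le\eta H(u_k)+C$ for all $k$ and all sufficiently small $\varepsilon\geq0$.*
3. *At $c=e$, we have $u_k\sim\sqrt{3/k}$ and $\Lambda_k\sim(192k)^{1/4}$, and $\lambda_k^2$ is of order $k^{-3/2}$.*

*Proof.* For point 1, we have $\sum\lambda_k^2=v_0=b(e^a-1)\le(e-1)ab<2$. The map taking $v_k$ to $v_{k+1}$ has derivative $ab\,e^{a(1-e^{-v})-v}\le ab$. Also, $\mathbb P^{\mathtt{in}}(D=k+1)=e^{-v_k}-e^{-v_{k-1}}$.

For point 2, recall that $\lambda_j^2=b(e^{u_{j-1}}-e^{u_j})$ and $u_{j-1}-u_j=\psi(u_{j-1})$. As $(\varepsilon,u_{j-1})\to(0,0)$, Lemma 2 gives $u_j\sim u_{j-1}$, and therefore
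$$\lambda_j\sim\sqrt{\psi(u_{j-1})}\sim H(u_j)-H(u_{j-1}).$$
So there is a $u^\circ>0$ such that, for small $\varepsilon$, the relative error is at most $\eta$ whenever $u_{j-1}\le u^\circ$. Each other step decreases $u_j$ by at least $\psi(u^\circ)$. These steps are thus bounded in number, and contribute a bounded amount to both $\Lambda_k$ and $H(u_k)$.

For point 3, $\psi(u)\sim u^3/6$ gives $u_{k+1}^{-2}-u_k^{-2}\to1/3$. The rest follows from point 2 and its proof. ∎

### 3.2 The output of Algorithm 3

We first estimate $\mu_k=\mathbb E^{\mathtt{in}}[\ell\mid D=k]$, together with the corresponding second moment.

**Lemma 4.** *There is an absolute constant $C$ such that, for all $c$ and $k\ge1$,*
$$C^{-1}\lambda_k\,e^{\Lambda_k}\le\mu_{k+1}\le C\lambda_k^{-1}e^{\Lambda_k}.$$
*Moreover, $\mu_k$ is non-decreasing and $\mathbb E^{\mathtt{in}}[\ell^2\mid D=k]\le2\mu_k^2$.*

*Proof.* Condition on the root being $\mathtt{in}$ with level $k+1$. The numbers of its attackers of levels $i<k$ are independent Poisson$(\lambda_i^2)$ variables. The number of level $k$ is an independent Poisson$(\lambda_k^2)$ variable conditioned to be positive. The latter has mean
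$$m=\lambda_k^2/(1-e^{-\lambda_k^2})\in[1+\lambda_k^2/2,\ 1+\lambda_k^2]$$
and second factorial moment $m\lambda_k^2$. The subtrees of the replies are independent. For an attacker of level $i$, this subtree is distributed as $T_c$ given an $\mathtt{in}$ root of level $i$.

With $M_k=\sum_{i\le k}\lambda_i^2\mu_i$, we obtain $\mu_1=1$ and $\mu_{k+1}=m\mu_k+M_{k-1}$. Hence
$$\mu_k+M_{k-1}\le\mu_{k+1}\le\mu_k+M_k .$$
Put $Z_k=\lambda_k\mu_k+M_{k-1}$ and $Z_k'=\lambda_k\mu_{k+1}+M_k$. These inequalities and $\lambda_{k+1}\le\lambda_k$ give
$$(1+\lambda_k)Z_k\le Z_k'\le(1+\lambda_k+\lambda_k^2)Z_k,\qquad \frac{\lambda_{k+1}}{\lambda_k}Z_k'\le Z_{k+1}\le Z_k'.$$
As $Z_1=\lambda_1$ and $\sum\lambda_j^2<2$, it follows that $C^{-1}\lambda_ke^{\Lambda_k}\le Z_k'\le Ce^{\Lambda_k}$. The bounds on $\mu_{k+1}$ follow because $\lambda_k\mu_{k+1}\le Z_k'\le4\mu_{k+1}$.

For the second moments $r_k$ we use induction, starting from $r_1=1$:
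$$\begin{aligned}r_{k+1}&=mr_k+m\lambda_k^2\mu_k^2+2m\mu_kM_{k-1}+M_{k-1}^2+\sum_{i<k}\lambda_i^2r_i\\&\le m(2+\lambda_k^2)\mu_k^2+(2m+2)\mu_kM_{k-1}+M_{k-1}^2\ \le\ 2(m\mu_k+M_{k-1})^2.\qquad∎\end{aligned}$$

This is enough to determine the size of the output.

**Theorem 5.**

1. *$\mathrm{Alg}(c)$ is finite for $c\ne e$, and is bounded when $\varepsilon$ is bounded away from 0.*
2. *As $c\to e$ with $c\neq e$, $\ln\mathrm{Alg}(c)\sim H(0)$.*
3. *At $c=e$, given an $\mathtt{in}$ root of level $k$, $(\ln\mathrm{alg})/(192k)^{1/4}\to1$ in probability as $k\to\infty$.*

*Proof.* Let $c\ne e$. By (2) and Lemmas 3 and 4, for every $k$,
$$C^{-1}\lambda_k^3e^{\Lambda_k}\le\mathrm{Alg}(c)\le1+Ce^{\Lambda_\infty}\sum_j j\lambda_j\le \frac{Ce^{\Lambda_\infty}}{(1-ab)^{2}}.$$
As $\Lambda_\infty\le C/(1-ab)$, point 1 follows.

For point 2, take the last $k$ with $\lambda_k\ge\varepsilon$. Then $\Lambda_\infty-\Lambda_k\le\varepsilon/(1-\sqrt{ab})=O(1)$. Therefore $\ln\mathrm{Alg}(c)=\Lambda_\infty+O(\ln(1/\varepsilon))$, which is asymptotic to $H(0)$ by Lemma 3 and (3).

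For point 3, we have $\ln\mu_k\sim(192k)^{1/4}$, so the upper bound follows from (2) and Markov's inequality.

For the lower bound, fix $\eta\in(0,1)$ and put $k'=\lceil(1-\eta)k\rceil$. From the root, repeatedly move to a randomly chosen attacker of highest level and then to its reply. This visits one $\mathtt{in}$ argument of each level $j\le k$. Independently, that argument has Poisson$(\lambda_i^2)$ attackers of each level $i\le j-2$.

The total number of these attackers with level at least $k'$ is Poisson, with mean at least $\binom{k-k'}2\lambda_k^2\to\infty$. By Lemma 4 and the Paley–Zygmund inequality, each of their replies independently has $\ell\ge\mu_{k'}/2$ with probability at least $1/8$. Hence $\mathrm{alg}\ge\mu_{k'}/2$ with probability tending to 1. Now let $\eta\to0$. ∎

### 3.3 The minimal labelling

Put $Y(x)=\mathrm{opt}(x)+1$ for an $\mathtt{in}$ argument $x$. For an $\mathtt{out}$ argument $y$, let $Y(y)$ be the least value of $Y$ among its $\mathtt{in}$ attackers. On a tree, different attackers have disjoint subtrees, so an $\mathtt{in}$ argument satisfies
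$$Y(x)=2+\sum_{y\in x^-}Y(y).\tag{4}$$

A sum can exceed a threshold even though none of its terms does. The next lemma gives the probability of this, and is the source of the constant $\kappa$. Its proof uses the size-biasing identity familiar from the Dickman distribution [2].

**Lemma 6.** *Let $X$ be the sum of the points of a Poisson process on $(0,1]$ with intensity $\rho(x)\,dx/x$. For each $\eta>0$ there is a $\delta\in(0,1/2)$ such that, for all $\theta\in[0,\delta]$:*

1. *if $\rho(x)\le\theta x^{-\delta}$ on $(0,1]$, then $\mathbb P(X>1)\le(1+\eta)\kappa\theta^2$;*
2. *if $\rho(x)\ge\theta$ on $[\delta,1]$, then $\mathbb P(X>1)\ge(1-\eta)\kappa\theta^2$.*

*Proof.* By monotonicity we may assume that $\rho=\theta r$, where $\theta>0$ and $r(x)$ is $x^{-\delta}$ or $\mathbf 1_{[\delta,1]}(x)$. For $\varphi\ge0$ with $\varphi(0)=0$, the Mecke formula gives
$$\mathbb E\varphi(X)=\int_0^1\rho(x)\,\mathbb E\frac{\varphi(x+X)}{x+X}\,dx.$$
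Apply this first to $\varphi(w)=\mathbf 1\{w>1\}$, and then to $\varphi(w)=\mathbf 1\{x+w>1\}/(x+w)$. We obtain
$$\frac{\mathbb P(X>1)}{\theta^2}=\int_0^1r(y)\,\mathbb E\,g(y+X)\,dy,\qquad g(w)=\frac1w\int_{\max(1-w,0)}^1\frac{r(x)}{x+w}\,dx.$$
Since $r(x)\le x^{-1/2}$, we have $g\le2$ and $\mathbb EX\le2\delta$. Along any sequence with $0<\theta\le\delta\to0$, we have $r\to1$ pointwise and $X\to0$ in probability. By dominated convergence, the ratio tends to
$$\int_0^1\frac{\ln(1+y)}y\,dy=\frac{\pi^2}{12}.\qquad∎$$

We now use this to locate the tail $U(s)=c\,\mathbb P(\mathtt{in},Y>s)$.

**Lemma 7.** *For each $\eta\in(0,1/10)$ there are $C,u^*>0$ such that, for all sufficiently small $\varepsilon\ge0$ and all $u\in(0,u^*]$:*

1. *if $\ln s\ge(1+3\eta)\sqrt\kappa\,H(u)+C\ln(1/u)$, then $U(s)\le u$;*
2. *if $\ln s\le(1-3\eta)\sqrt\kappa\,H(u)-C$, then $U(s)\ge u$.*

*Proof.* Let $W:[0,\infty)\to[0,a]$ be non-increasing and right-continuous, with limit 0. Consider a Poisson process on $(0,\infty)$ whose expected number of points above $s$ is $V(s)=b(e^{W(s)}-1)$. Let $\Phi W(s)$ be $a$ times the probability that the sum of its points exceeds $s$. By (P1), (P2) and (4),
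$$U(s+2)=\Phi U(s)\quad(s\geq0).$$
The value $\Phi W(s)$ depends only on $W$ restricted to $[0,s]$, and is monotone in $W$. To see this, generate the points by applying the generalised inverse of $V$ to a Poisson process of rate 1. Induction in steps of length 2 therefore gives:

- if $W\ge U$ on $[0,2]$ and $\Phi W(s)\le W(s+2)$ for all $s\ge0$, then $W\ge U$;
- if $W\le U$ on $[0,s_1+2]$ and $\Phi W(s)\ge W(s)$ for all $s\ge s_1$, then $W\le U$.

Distinguishing whether some point exceeds $s$, we get
$$\Phi W(s)=W(s)-\psi(W(s))+ae^{-V(s)}Q(s),\tag{5}$$
where $Q(s)$ is the probability that the points in $(0,s]$ sum to more than $s$.

We will take $W(s)=f(\ln s)$, where $f$ is first constant and then solves $f'=-F(f)$. Put $\rho(t)=-be^{f(t)}f'(t)$. After division by $s$, the points in $(0,s]$ have intensity $\rho(\ln s+\ln x)\,dx/x$. This lets us apply Lemma 6 with $\theta=\rho(\ln s)$.

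Take $\delta$ from that lemma. Choose $u^\circ>0$ so that, for small $\varepsilon$ and $0<u\le u^\circ$,
$$\frac{\psi(u)}{\psi_0(u)}\quad\text{and}\quad ae^{-b(e^u-1)}(be^u)^2\quad\text{lie in }[1-\eta,1+\eta].\tag{6}$$
We may assume that $a\ge1/2$ and $b\le2$. As $\psi$ is non-decreasing, there is a $c_0\in(0,1)$, independent of $\varepsilon$, with $\psi(u)\ge c_0u^3$ on $[0,a]$.

*Point 1.* Choose $\gamma>0$ with $6\gamma\le\delta$ and $36\gamma^2\le(1-\eta)c_0(u^\circ)^3$. Put $s_0=16/(\eta c_0)$. Let $f=a$ up to time $\ln s_0$, and afterwards use
$$F(u)=\min\Bigl\{\sqrt{(1-4\eta)\psi_0(u)/\kappa},\ \gamma u\Bigr\}.$$
After time $\ln s_0$ we have $\rho\le6\gamma$. Since $uF'(u)\le\frac32F(u)$ almost everywhere, we also have $-(\ln\rho)'\le3\gamma$. So Lemma 6 gives $Q(s)\le(1+\eta)\kappa\rho(\ln s)^2$ for $s>s_0$, while $Q(s)=0$ for $s\le s_0$.

It follows that the last term of (5) is at most $(1-\eta)\psi(W(s))$. If $W(s)\le u^\circ$, this is by (6) and $(1+\eta)^2(1-4\eta)\le(1-\eta)^2$. If $W(s)>u^\circ$, it is because the term is at most $36\gamma^2$.

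Next, put $\bar s=\max(s,s_0)$. Then $W(s)\ge a(\bar s/s_0)^{-\gamma}$, so
$$W(s)-W(s+2)\le\frac2{\bar s}=\frac{\eta c_0s_0}{8\bar s}\le\eta\,\psi(W(s)).$$
Hence $\Phi W(s)\le W(s+2)$, and $U\le W$. Finally, $f$ reaches $u$ at time
$$\ln s_0+\int_u^a\frac{dz}{F(z)}\le\ln s_0+\frac{\sqrt\kappa\,H(u)}{\sqrt{1-4\eta}}+\frac{\ln(1/u)}\gamma .$$
This proves point 1 for $u\le1/2$.

*Point 2.* Let $f=u^*$ up to time 0, and afterwards use $F(u)=\sqrt{(1+5\eta)\psi_0(u)/\kappa}$. If $f$ reaches 0, it stays there. Choose $u^*\le\min(u^\circ,1/2)$ so small that $\rho\le\delta$ and $u^*\le U(1/\delta+2)$. This can be done uniformly for $c$ near $e$, because $T_c$ is a chain of any prescribed odd length with probability bounded away from 0.

The function $\rho$ is non-increasing on $(0,\infty)$. For $s\ge1/\delta$, Lemma 6 and (6) therefore show that the last term of (5) is at least
$$(1-\eta)^2(1+5\eta)\,\psi_0(W(s))\ge(1+\eta)\,\psi_0(W(s))\ge\psi(W(s)).$$
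Hence $U\ge W$. The function $f$ reaches $u$ at time $\sqrt\kappa\,(H(u)-H(u^*))/\sqrt{1+5\eta}$, which proves point 2. ∎

We can now state the counterpart of Theorem 5.

**Theorem 8.**

1. *As $c\to e$ with $c\neq e$, $\ln\mathrm{Opt}(c)\sim\sqrt\kappa\,H(0)$.*
2. *At $c=e$, $\mathbb P^{\mathtt{in}}(\mathrm{opt}>s)\sim2\pi^2/\ln^2s$ as $s\to\infty$.*

*Proof.* Point 2 follows from Lemma 7, since $a=1$ and $\sqrt\kappa\,H(u)=\pi\sqrt{2/u}$.

For the lower bound in point 1, use $\mathrm{Opt}(c)+1\ge sU(s)$ and apply Lemma 7 with $u=\varepsilon$. As $H(\varepsilon)\ge H(0)-2$, this gives
$$\ln(\mathrm{Opt}(c)+1)\ge(1-3\eta)\sqrt\kappa\,H(0)-O(\ln(1/\varepsilon)).$$

For the upper bound, Lemma 7 gives an $s_1$ with
$$U(s_1)\le\frac{1-ab}2,\qquad\ln s_1\le(1+3\eta)\sqrt\kappa\,H(0)+O(\ln(1/\varepsilon)).$$
Put $I_M=\int_0^MU(s)\,ds=a\,\mathbb E^{\mathtt{in}}\min(Y,M)$. Truncating each term of (4) at $M$, and using $e^u-1\le u+u^2$ on $[0,1]$, we get
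$$I_M\le2+ab\int_0^M(e^{U(s)}-1)\,ds\le2+ab\,I_M+s_1+\frac{1-ab}2I_M.$$
So $I_M\le2(2+s_1)/(1-ab)$ for all $M$. Let $M\to\infty$. By (3), the terms of order $\ln(1/\varepsilon)$ are negligible, and $\eta$ was arbitrary. ∎

Theorem 5 describes the output for arguments of high level, whereas Theorem 8 only tells us how often the minimal size is large. To compare the two sizes for the same argument, we show that high level and large minimal size occur together.

**Lemma 9.** *Let $c=e$. There is a $C$ such that, for all $k$ and $s$, with $w=\min(u_k,U(s))$,*
$$w-Cw^{3/2}\le\mathbb P^{\mathtt{in}}(D>k,\ Y>s)\le w.$$

*Proof.* Call this probability $x$, and put $\alpha=u_k-x$ and $\beta=U(s)-x$. As $a=b=1$, both lie in $[0,1]$. By (P1) and (P2), an $\mathtt{in}$ root has independent Poisson numbers of attackers of the following three kinds:

- those with $D>k$ and $Y>s$, with mean $e^x-1$;
- those with $D>k$ and $Y\le s$, with mean $e^{u_k}-e^x\ge\alpha$;
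- those with $D\le k$ and $Y>s$, with mean $e^{U(s)}-e^x\ge\beta$.

The root has $D>k$ and $Y>s$ if it has an attacker of the first kind, or one of each of the other two kinds. Therefore
$$x\ge x-\psi(x)+e^{-(e^x-1)}(1-e^{-\alpha})(1-e^{-\beta}).$$
It follows that $(w-x)^2\le\alpha\beta\le4e^2\psi(x)\le Cw^3$. ∎

## 4 Finite Frameworks

### 4.1 Convergence to the tree

The *ball* of radius $r$ around $A$ consists of the arguments with an attack path of length at most $r$ to $A$. We use the standard local convergence of sparse random graphs (see [13]). For fixed $r$, the balls around two uniformly chosen arguments of $AF(n,c)$ converge in distribution to independent copies of the ball around the root of $T_c$, with names in uniformly random order. Consequently, the average over all arguments of a bounded function of the ball converges in probability to its mean on $T_c$.

Whether $\mathcal{MM}(A)$, $\mathrm{alg}(A)$ and $\mathrm{opt}(A)$ jointly take prescribed finite values is determined by a ball of bounded radius. What remains is to control the arguments with high numbers. Write $n_j=|N_j|$ and $r_j=|R_j|$.

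**Lemma 10.** *Let $c\ne e$ and $\eta>0$. In $AF(n,c)$,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \mathbb P\Bigl(\sum_{j>K}j^2n_j>\eta n\Bigr)=0.$$

*Proof.* Constants may here depend on $c$. By (1), prescribing $N_1,\dots,N_j$ imposes a separate condition on each of the independent sets $x^-$. For $x\in R_j$, the condition is that $x^-$ avoids all $N_i$ with odd $i<j$, and meets $R_{j-1}$. Put $q=1-c/n$. Given $N_1,\dots,N_j$ with $n_j,r_j>0$, the number $n_{j+1}$ is thus binomial with $r_j$ trials and success probability
$$P_j=\frac{1-q^{n_j}}{1-q^{r_{j-1}-1}}\times\begin{cases}1& j\text{ odd},\\ q^{r_j-1}& j\text{ even}.\end{cases}\tag{7}$$
We distinguish two cases.

*Case $c>e$.* Put $d=b-a>0$. Then $d/(1-e^{-d})=b$ and $de^{-d}/(1-e^{-d})=a$. Choose $a'>a$ and $b'>b$ with $a'b'<1$. By (7), there is a $\gamma>0$ with the following property for large $n$. If $cr_{j-1}/n$ and $cr_j/n$ are within $\gamma$ of $d$, then the conditional mean of $n_{j+1}$ is at most $b'n_j$ for odd $j$, and at most $a'n_j$ for even $j$.

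For large fixed $K$, the event $E=\{|cr_K/n-d|\le\gamma/2\}$ has probability tending to 1, by local convergence. Let $\tau$ be the first $j>K$ with $cr_j/n<d-\gamma$, or $\infty$ if there is none. Then
$$\mathbb E\Bigl[\mathbf 1_E\sum_{K<j\le\tau}j^2n_j\Bigr]\le CK^2\,\mathbb E\,n_{K+1}.$$
By Lemma 3, the limit of $\mathbb E\,n_{K+1}/n$ is exponentially small in $K$. On $E\cap\{\tau<\infty\}$, the sum is at least $\gamma n/(2c)$. Markov's inequality shows both that this event is unlikely and that the sum is unlikely to exceed $\eta n$.

*Case $c<e$.* Put $x_j=n_j/r_{j-1}$ and $\xi=(1-a)/2$. The limit of $cr_K/n$ is $u_k+v_k$ for $K=2k$, and $u_{k+1}+v_k$ for $K=2k+1$. Since $v_k\sim au_k$ and $u_{k+1}\sim av_k$, the ratios of consecutive limits tend to $a<1$. For large fixed $K$ we therefore have $x_K\ge\xi$ and $cr_K/n\le\xi^2/8$, with probability tending to 1.

By (7) and concavity, $P_j\ge(1-cr_j/n)x_j$. If $r_j\ge n^{1/10}$, Chebyshev's inequality gives
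$$x_{j+1}\ge x_j-cr_j/n-n^{-1/40},$$
except with conditional probability at most $n^{-1/20}$. With probability tending to 1, no exception occurs in the first $\ln^2n$ steps after $K$.

By induction, $x_j\ge\xi/2$ then holds until $r_j<n^{1/10}$, which happens within $O(\ln n)$ steps. Indeed, $r_j$ is multiplied by at most $1-\xi/2$ in each step, so the total decrease of $x_j$ is at most $\xi/4+o(1)$. The numbering stops as soon as some $N_j$ is empty, so the later steps contribute $O(n^{3/10})$ to the sum. Hence $\sum_{j>K}j^2n_j\le CK^2r_K+o(n)$, and the limit of $r_K/n$ is exponentially small in $K$. ∎

With this, the quantities of Section 3 can be identified as limits.

**Lemma 11.**

1. *For $c\ne e$, the averages of $\mathrm{alg}$ and $\mathrm{opt}$ over the grounded extension of $AF(n,c)$ converge in probability to $\mathrm{Alg}(c)$ and $\mathrm{Opt}(c)$.*
2. *Let $A$ be a uniformly chosen argument of $AF(n,e)$. Given that $A$ is $\mathtt{in}$, the law of $(\mathcal{MM}(A),\mathrm{alg}(A),\mathrm{opt}(A))$ converges in total variation to the corresponding law under $\mathbb P^{\mathtt{in}}$.*

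*Proof.* For point 1, first consider the arguments numbered at most $K$. For these, $\mathrm{opt}\le\mathrm{alg}$, and $\mathrm{alg}$ is at most the size of the ball of radius $K$. That size has a second moment bounded in $n$. By local convergence and truncation, their contributions to the two sums, divided by $n$, converge in probability to the corresponding expectations on $T_c$.

For the other arguments, condition on all the sets $N_j$. The sets $x^-$ remain independent. For $x\in N_{2k+1}$ with $k\geq1$, the set $x^-$ is a random subset of $N_2\cup N_4\cup\dots\cup N_{2k}$ with density $c/n$, conditioned to meet $N_{2k}$.

Let $m_k$ be the largest conditional mean of $\ell$ among the $\mathtt{in}$ arguments of level at most $k$, and put $d_i=cn_{2i}/n$. Then $m_{k+1}\le m_k+\sum_{i\le k}d_im_i$, so $m_{k+1}\le1+k\sum_{i\le k}d_im_i$. The discrete Gronwall inequality, applied to $m_k/k$, gives $m_k\le Bk$ with $B=\exp(\sum_i id_i)$. By (2),
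$$\mathbb E\Bigl[\sum_{x\ \mathtt{in},\ \mathcal{MM}(x)>K}\mathrm{alg}(x)\ \Big|\ (N_j)_j\Bigr]\le B\sum_{j>K}j^2n_j .$$
By Lemma 10, $B$ is bounded in probability, and the right-hand side divided by $n$ is negligible as $K\to\infty$. That lemma also shows that the proportion of $\mathtt{in}$ arguments tends to $a/c$. Point 1 follows.

For point 2, the probability that $A$ is $\mathtt{in}$ with any prescribed triple of values converges, by local convergence. The root of $T_e$ is almost surely $\mathtt{in}$ or $\mathtt{out}$, as $a=b$. So the probability that $A$ is $\mathtt{in}$ converges as well, and Scheffé's lemma applies. ∎

### 4.2 Minimality

We can now compare the output of Algorithm 3 with the minimum. We start with the averages.

**Theorem 12.** *Let Algorithm 3 break ties by smallest name. For fixed $c\ne e$ and $n\to\infty$, the averages of $\mathrm{alg}$ and $\mathrm{opt}$ over the grounded extension of $AF(n,c)$ converge in probability to finite constants $\mathrm{Alg}(c)$ and $\mathrm{Opt}(c)$. As $c\to e$ from either side,*
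$$\ln\mathrm{Alg}(c)\sim\frac{2\sqrt3}{\pi}\,\ln\mathrm{Opt}(c)\sim H(0),$$
*where $H(0)\to\infty$ is given by (3). In particular,*
$$\sup_{c\neq e}\frac{\mathrm{Alg}(c)}{\mathrm{Opt}(c)^\beta}$$
*is finite for every $\beta>2\sqrt3/\pi$ and infinite for every $\beta<2\sqrt3/\pi$.*

*Proof.* Combine Lemma 11 with Theorems 5 and 8, noting that $1/\sqrt\kappa=2\sqrt3/\pi$. For $c$ away from $e$, use that $\mathrm{Alg}(c)$ is bounded and $\mathrm{Opt}(c)\ge1$. ∎

At the threshold itself, the comparison holds for individual arguments.

**Theorem 13.** *Let Algorithm 3 break ties by smallest name, and let $A$ be a uniformly chosen argument of $AF(n,e)$. Condition on $A$ being in the grounded extension with $\mathrm{opt}(A)>s$. As $n\to\infty$ and then $s\to\infty$,*
$$\frac{\ln\mathrm{alg}(A)}{(96\,\mathcal{MM}(A))^{1/4}}\to1,\qquad\frac{\ln\mathrm{opt}(A)}{\pi\,(\frac23\,\mathcal{MM}(A))^{1/4}}\to1,\qquad\frac{\ln\mathrm{alg}(A)}{\ln\mathrm{opt}(A)}\to\frac{2\sqrt3}\pi$$
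*in probability. The same holds with the condition $\mathcal{MM}(A)>s$ in place of $\mathrm{opt}(A)>s$.*

*Proof.* By Lemma 11, it suffices to work under $\mathbb P^{\mathtt{in}}$. Put $X_1=\sqrt{D/3}$ and $X_2=(\ln Y)^2/(2\pi^2)$. Lemma 3 and Theorem 8 give $\mathbb P^{\mathtt{in}}(X_i>t)\sim1/t$ for $i=1,2$. By Lemma 9, for all $y_1,y_2>0$,
$$t\,\mathbb P^{\mathtt{in}}(X_1>ty_1,\ X_2>ty_2)\to1/\max(y_1,y_2).$$

This has two consequences. First, the events $\{X_1>t\}$ and $\{X_2>t\}$ differ by a set of probability $o(1/t)$, so it does not matter on which of them we condition. Second, the conditional law of $(X_1/t,X_2/t)$ converges to a law on $\{(y,y):y\ge1\}$, so $X_2/X_1\to1$ in probability.

As $\mathcal{MM}=2D-1$, this gives the second limit. The first is point 3 of Theorem 5, and the third follows by division. ∎

## 5 Discussion

We have measured the cost of choosing replies by their min-max numbers on sparse random frameworks. The outcome gives some theoretical support to the approach of [7]. In the limit of large frameworks, a single constant $C$ satisfies $\mathrm{Alg}(c)\le C\,\mathrm{Opt}(c)^{1.11}$ for all $c\neq e$. At $c=e$, a large min-max number typically determines the logarithm of the minimal size to first order.

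On the other hand, the excess cannot be bounded by a fixed percentage, even on average: $\mathrm{Alg}(c)/\mathrm{Opt}(c)$ tends to infinity as $c\to e$. The experiments of [7] use benchmarks of other kinds, and we make no claim about those.

Two questions are left for future research. Our proofs use the Poisson distribution of the number of attackers. We expect the same exponent at continuous transitions of other sufficiently regular distributions, but have not proved this. Also, we always let $n$ grow first. It would be interesting to know up to what size, as a function of $n$, Theorem 13 remains valid.

## 6 Epilogue

One may wonder whether the exponent is a price of tractability as such. It is not. Replace the maximum in Definition 1 by a sum. The resulting *min-sum* number of $A$ is the least size of an explanation unfolded into a tree, and can be computed in polynomial time by Knuth's generalisation of Dijkstra's algorithm [11]. Pruning along these numbers yields a strongly admissible labelling of at most that size.

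If $\mathrm{opt}(A)\le s$ and the ball of radius $s+1$ around $A$ is a tree, the min-sum number equals $\mathrm{opt}(A)$. By Lemma 11 and local convergence, for every fixed $c$ this variant therefore returns a minimal labelling for a proportion of the grounded extension of $AF(n,c)$ that tends to 1 in probability. On these frameworks, the exponent $2\sqrt3/\pi$ of Theorem 13 is due to the use of the maximum.
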